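\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remarkx}{Remark}
\newenvironment{remark}{\begin{remarkx}\upshape}{\hfill$\triangleleft$\end{remarkx}}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.}}{\hfill$\triangleleft$\par\medskip}

\title{Lipschitz Output Feedback Stabilizers for\\ Almost Every Smooth Minimum-Phase Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

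\begin{document}
\maketitle

\begin{abstract}
We consider smooth single-input single-output systems in normal form whose zero dynamics have a compact asymptotically stable set, not necessarily hyperbolic. Marconi, Praly and Isidori stabilized such systems semiglobally by locally Lipschitz output feedback, assuming that the term coupling the zero dynamics to the output is exponentially reproducible. We remove this assumption in two cases. First, for {\em every} such zero dynamics, their conclusion holds for {\em almost every} coupling term, in the sense of prevalence, with a regulator whose order depends only on the dimension. Second, suppose that the stable set consists of equilibria and that a Lipschitz Lyapunov function decreases at least like a power of the speed of the zero dynamics. Then an explicit Lipschitz regulator, which contains no model of the nonlinearities, gives asymptotic stability for {\em every} smooth coupling term. An open set of examples shows that the first result is false with $C^1$ in place of Lipschitz.
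\end{abstract}

\section{Introduction}

High-gain feedback semiglobally stabilizes a minimum-phase system when its zero dynamics are exponentially stable and the term coupling them to the output vanishes on the attractor (see \cite{TP}). Without these two properties it gives, in general, only practical stability. Asymptotic results are then sought by adding an internal model of the coupling term. It was shown in \cite{SICON} that this is always possible with a {\em continuous} regulator. A {\em locally Lipschitz} regulator is much more desirable, since it has unique solutions and finite sensitivity to noise. Marconi, Praly and Isidori \cite[Theorem 1]{MPI} obtained one under an additional hypothesis, called local exponential reproducibility (LER). They gave two tests for it. One is that the coupling term solve a Lipschitz differential equation, as in \cite{BI}. The other is a constant rank condition on the observability codistribution (see also \cite{Add}). Later designs, such as \cite{IMP} and \cite{WGB}, exploit a special structure of the exosystem.

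It is natural to ask how restrictive LER is. Generic observability theorems (\cite{Takens}, \cite{GK}, \cite{SYC}) answer this question for generic zero dynamics. They do not cover the continua of equilibria that constant uncertain parameters create, and which are typical of robust stabilization. There, observability and the constant rank condition can both fail persistently. The closest result we know for arbitrary dynamics is in discrete time. Bara\'nski, Gutman and \'Spiewak \cite[Theorem 1.19]{BGS} proved that, on a compact state space, the next value of a prevalent observable is a {\em continuous} function of finitely many past values. Pointwise Lipschitz bounds at almost every state are given in \cite{Sp}. The design of a regulator calls for a uniform Lipschitz bound, equilibria included.

In this paper we prove such a bound for every smooth vector field and almost every smooth output. As a consequence, the conclusion of \cite[Theorem 1]{MPI} holds for almost every coupling term under the minimum-phase assumption alone. The main tool is an approximate differential equation which all smooth outputs satisfy, with an error that is an arbitrarily high power of the vector field. The same tool handles every smooth coupling term when the attractor consists of equilibria and satisfies a power-type Lyapunov inequality. The regulator is then explicit, and it works also in cases where LER is false.

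Section 2 states the results and Section 3 comments on them. Section 4 constructs the internal models. Section 5 presents examples which delimit what can be achieved. The closed-loop analysis and two auxiliary lemmas are in the appendices.

\medskip\noindent{\bf Notation.} Smooth means $C^\infty$. We write $|x|$ for the Euclidean norm and $|x|_\ca$ for the distance from a set $\ca$. A compact set is LAS($\cX$), respectively LES($\cX$), if it is locally asymptotically, respectively exponentially, stable and attracts all points of $\cX$. The domain of attraction of $\ca$ is $\mathcal D(\ca)$. The Lie derivative along $F$ is $L_F$, and $D_FV$ is the upper right Dini derivative of $V$ along the flow of $F$. The letter $c$ denotes positive constants which may change from line to line.

\section{The framework and the main results}

As in \cite{MPI}, we study the system
\begin{equation}\label{plant}
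\begin{array}{rcll}
\dot x&=&f(x,y), &\quad x\in\cC\subset\R^n,\\
\dot y&=&\kappa Ay+B\,(q(x,y)+v), &\quad y\in\R^r,
\end{array}
\qquad y_m=Cy\in\R,
\end{equation}
with control $v\in\R$, measurement $y_m$ and design parameter $\kappa>0$. The functions $f$ and $q$ are smooth on $\R^n\times\R^r$, with $n,r\ge1$. The matrix $A$ is Hurwitz and $(A,B,C)$ has relative degree $r$. Its transfer function therefore has no zeros, so $CA^{-1}B\ne0$.

The vector $x$ includes the state $w$ of an exosystem, which ranges over a compact invariant set and may represent uncertain parameters. We use only that $\cC$ is closed and invariant for $\dot x=f(x,y)$ under every input $y$. Neighborhoods and interiors are relative to $\cC$. Put
\[
F=f(\cdot,0),\qquad Q=q(\cdot,0),\qquad \tau_N=\mathrm{col}(Q,L_FQ,\dots,L_F^{N-1}Q).
\]

\noindent{\em Assumption.} A compact set $\ca\subset\cC$ is locally asymptotically stable for the zero dynamics $\dot x=F(x)$. $\triangleleft$

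\medskip
The LER hypothesis of \cite{MPI} requires in addition a compact LES set $\cR\supseteq\ca$ and locally Lipschitz maps $\varphi,\psi,\gamma,T$ with $Q+\gamma\circ T=0$ on $\cR$. The graph of $T$ over $\cR$ must be LES, with no restriction on $\xi(0)$ in its domain of attraction, for
\begin{equation}\label{LER}
\dot x=F(x),\qquad \dot\xi=\varphi(\xi)+\psi(\xi)Q(x).
\end{equation}
We do not make this hypothesis.

Our regulators have the high-gain structure of \cite{BI} and \cite{MPI}. Given a globally Lipschitz $\phi:\R^N\to\R$ and a gain $g\ge1$, let
\begin{equation}\label{reg}
\dot\eta=S\eta+E\phi(\eta)-\frac{\kappa}{CA^{-1}B}\,G\,y_m,\qquad v=-\eta_0 .
\end{equation}
Here $\eta=\mathrm{col}(\eta_0,\dots,\eta_{N-1})$, $S\eta=\mathrm{col}(\eta_1,\dots,\eta_{N-1},0)$, $E=\mathrm{col}(0,\dots,0,1)$, and $G$ has entries $G_i=\binom N{i+1}g^{i+1}$. For a compact $\cR\subset\cC$ put
\[
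\cM(\cR)=\{(\eta,x,y):\ x\in\cR,\ \eta=\tau_N(x),\ y=0\}.
\]

\begin{definition}
The function $\phi$ {\em solves the stabilization problem} if, for every sufficiently large $g$ and all compact sets $\cN\subset\R^N$, $\cX\subset\mathcal D(\ca)$, $\cY\subset\R^r$, there is a $\kappa^\star$ such that $\cM(\ca)$ is LAS($\cN\times\cX\times\cY$) for (\ref{plant}), (\ref{reg}) whenever $\kappa\ge\kappa^\star$.
\end{definition}

\begin{definition}\label{defae}
A property holds for {\em almost every} $Q$ if, for every smooth $Q_0:\R^n\to\R$, it holds for $Q=Q_0+P$ for Lebesgue almost every polynomial $P$ of degree at most $4n+1$.
\end{definition}

Definition \ref{defae} is prevalence in the sense of \cite{HSY}, with an explicit space of perturbations.

\begin{theorem}\label{T1}
For every $n$ there is an integer $N$ such that, for every smooth vector field $F$ on $\R^n$ and almost every $Q$, the following holds. Let (\ref{plant}) be any system with $f(\cdot,0)=F$ and $q(\cdot,0)=Q$ which satisfies the Assumption. Then a globally Lipschitz $\phi:\R^N\to\R$ solves the stabilization problem, and $y(t)$ tends to zero exponentially.

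If a compact set $\cR\supseteq\ca$ is LES for the zero dynamics, then $\phi$ and $\kappa^\star$ can be chosen so that, in addition, $\cM(\cR)$ is LES($\cN\times\cX\times\cY$).
\end{theorem}

By \cite[Lemma 1]{MPI}, every neighborhood of $\ca$ contains such a set $\cR$. If $\ca$ is itself LES, one can take $\cR=\ca$. Theorem \ref{T1} thus gives the whole conclusion of \cite[Theorem 1]{MPI}.

The second result has no exceptional $Q$. Call $V$ {\em admissible} if it is a nonnegative Lipschitz function on a compact neighborhood $\cU$ of $\ca$ and vanishes on $\ca$. For an integer $M\ge1$ and $R>0$, define on $\R^{2M}$
\begin{equation}\label{phiR}
\phi_R(\xi)=\min_{a\in[-R,R]^M}\Big\{-\sum_{j=0}^{M-1}a_j\xi_{M+j}+R\sum_{i=0}^{M-1}\Big|\xi_{M+i}+\sum_{j=0}^{M-1}a_j\xi_{i+j}\Big|\Big\}.
\end{equation}
This is the value of a linear program. It is globally Lipschitz, being a minimum of functions with a common Lipschitz constant.

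\begin{theorem}\label{T2}
Let the Assumption hold, let $p\ge1$ be an integer and put $M=\binom{n+p-1}{n}$.
\begin{itemize}
\item[(a)] Suppose that an admissible $V$ satisfies
\begin{equation}\label{grad}
D_FV(x)\le-|F(x)|^p\qquad\forall\,x\in\mathrm{int}\,\cU .
\end{equation}
Then there is an $R^\star$ such that, for every $R\ge R^\star$ and every smooth $q$, the function $\phi_R$ solves the stabilization problem with $N=2M$.
\item[(b)] Suppose that $\ca=\{0\}$ and that an admissible $V$ satisfies $D_FV(x)\le-|x|^p$ on $\mathrm{int}\,\cU$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $DF(0)$ and write
\[
\prod_{\beta\in\mathbb Z_{\ge0}^n,\ \beta_1+\dots+\beta_n<p}(s-\beta_1\lambda_1-\dots-\beta_n\lambda_n)=s^M+\sum_{j<M}a_js^j .
\]
Then, for every smooth $q$, the function $\phi(\xi)=-\sum_{j<M}a_j\xi_j$ solves the stabilization problem with $N=M$. The regulator is linear.
\end{itemize}
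\end{theorem}

Both theorems are proved in Section \ref{SecSuff}.

\section{Some comments on the results}

Theorem \ref{T1} places no restriction on the dynamics inside $\ca$, on the equilibria of $F$, or on the rate at which $\ca$ attracts. Its two qualifications are needed. Section \ref{SecEx} gives a polynomial $F$ for which some smooth $Q$ is exceptional, and for which a whole open set of $Q$ admits no $C^1$ regulator with the stated conclusion. On exceptional pairs $(F,Q)$ the theorem is silent, although that of \cite{MPI} may still apply.

Theorem \ref{T1} is an existence result. Its proof gives
\begin{equation}\label{order}
N=n\binom{2n+K-1}{2n},\qquad K=m^2(m^2-1),\qquad m=2n+1,
\end{equation}
which is very large and which we have not tried to optimize. As in \cite{MPI}, the function $\phi$ depends on $(F,Q)$, and robustness is with respect to the uncertainty represented by $w$. For the limits of unstructured robustness in nonlinear regulation see \cite{BAM}.

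Condition (\ref{grad}) forces $F=0$ on $\ca$, so Theorem \ref{T2} concerns the stabilization of equilibria, possibly depending on unknown constants. The condition holds with $p=2$ for a smooth gradient flow near a compact set of minimizers, however flat the minimum. It also holds, after scaling $V$, whenever $F=0$ on $\ca$ and $D_FV\le-c|x|_\ca^p$. This includes a degenerate Hopf point with unknown frequency. The example of \cite{MPI}, with zero dynamics $\dot w=0$, $\dot z=w-z^3$, satisfies (\ref{grad}) with $p=2$ and $V=\frac14z^4-wz+\frac34|w|^{4/3}$.

The design in \cite{MPI} reproduces $Q$ exactly on a set $\cR$ which, in the non-hyperbolic case, is larger than $\ca$. Theorem \ref{T2} shows that under (\ref{grad}) this is unnecessary for asymptotic stability. In part (a), the nonlinearities enter the regulator only through $M$ and the size of the three gains $R,g,\kappa$. Exponential convergence is not claimed in Theorem \ref{T2}.

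\section{Sufficient conditions for reproducibility}\label{SecSuff}

We first reduce stabilization to an inequality along the zero dynamics. The internal model may be inexact, provided that its error is dominated by the dissipation of the zero dynamics. The exact case is essentially contained in \cite{BI} and \cite{MPI}. Appendix \ref{AppA} gives a proof of both cases.

\begin{proposition}\label{Ploop}
Let the Assumption hold and let $\phi:\R^N\to\R$ be globally Lipschitz. Suppose that an admissible $V$ satisfies
\begin{equation}\label{diss}
\mu(x):=|L_F^NQ(x)-\phi(\tau_N(x))|\le-D_FV(x)\qquad\forall\,x\in\mathrm{int}\,\cU .
\end{equation}
Then $\phi$ solves the stabilization problem. If $\mu=0$ on $\cU$, so that $V=0$ may be used, then $y(t)$ tends to zero exponentially. In this case $\cM(\cR)$ is also LES($\cN\times\cX\times\cY$) for every compact $\cR$ with $\ca\subseteq\cR\subset\mathrm{int}\,\cU$ which is LES for the zero dynamics.
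\end{proposition}

The functions $\phi$ come from the next lemma, proved in Appendix \ref{AppB}. It is a variable-coefficient version of the truncated Carleman linearization, which also underlies the $k$-fold exosystem of \cite{Huang}. We expand in the components of the vector field instead of the coordinates, so that all equilibria are treated at once. Ideals are taken in $C^\infty(\R^d)$.

\begin{lemma}\label{Lann}
Let $X$ be a smooth vector field on $\R^d$ and let $\cI$ be the ideal generated by its components. Let $\cJ$ be an ideal with $k$ generators such that $L_X\cJ\subset\cJ$. For $K\ge1$ put $N=k\binom{d+K-1}{d}$. Then there are smooth functions $c_0,\dots,c_{N-1}$ such that
\[
L_X^Nh+\sum_{j<N}c_j\,L_X^jh\ \in\ \cJ\cI^K\qquad\forall\,h\in\cJ .
\]
\end{lemma}

\subsection{Observability which degenerates at the equilibria}

The following test allows observability to be lost completely at the equilibria, as long as it is lost at a polynomial rate.

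\begin{proposition}\label{Ptest}
Let $\cK\subset\R^n$ be compact, $K\ge1$ and $N=n\binom{2n+K-1}{2n}$. Suppose that
\begin{equation}\label{loj}
|\tau_N(x)-\tau_N(x')|\ge c\,|x-x'|\,|F(x)|^K\qquad\forall\,x,x'\in\cK .
\end{equation}
Then $L_F^NQ=\phi\circ\tau_N$ on $\cK$ for some globally Lipschitz $\phi:\R^N\to\R$.
\end{proposition}

\begin{proof}
On $\R^{2n}$ let $X(x,x')=(F(x),F(x'))$, and let $\cJ$ be generated by the $n$ functions $x_i-x_i'$. Integration along the segment from $x'$ to $x$ shows that $h(x)-h(x')$ belongs to $\cJ$ for every smooth $h$. Taking $h=F_i$ gives $L_X\cJ\subset\cJ$. Apply Lemma \ref{Lann} to $Q(x)-Q(x')$, whose $j$th Lie derivative is $L_F^jQ(x)-L_F^jQ(x')$. On $\cK\times\cK$ we obtain
\[
|L_F^NQ(x)-L_F^NQ(x')|\le c\,|\tau_N(x)-\tau_N(x')|+c\,|x-x'|\big(|F(x)|^K+|F(x')|^K\big).
\]
By (\ref{loj}), used for $(x,x')$ and for $(x',x)$, the last term is at most $c\,|\tau_N(x)-\tau_N(x')|$. Hence $\tau_N(x)\mapsto L_F^NQ(x)$ is well defined and Lipschitz on $\tau_N(\cK)$, say with constant $\Lambda$. McShane's formula
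\[
\phi(\xi)=\min_{x\in\cK}\{L_F^NQ(x)+\Lambda|\xi-\tau_N(x)|\}
\]
extends it to $\R^N$ with the same constant.
\end{proof}

To show that (\ref{loj}) is typical, we combine the covering argument of \cite{SYC} with the Borel--Cantelli lemma, as in metric Diophantine approximation. The resulting lemma is proved in Appendix \ref{AppB}.

\begin{lemma}\label{LBC}
Let $Z\subset\R^d$ be compact. Let $\theta:Z\to\R^{d+1}$ and $\Gamma:Z\to\R^{(d+1)\times s}$ be Lipschitz, and put $\omega=\sqrt{\det\Gamma\Gamma^{\rm T}}$. For almost every $a\in\R^s$ there is a $c>0$ such that
\[
|\theta(z)+\Gamma(z)a|\ge c\,\omega(z)^2\qquad\forall\,z\in Z .
\]
\end{lemma}

\begin{proposition}\label{Pae}
Let $F$ be any smooth vector field on $\R^n$, and let $m,K,N$ be as in (\ref{order}). For almost every $Q$, inequality (\ref{loj}) holds on every compact set $\cK$, with $c$ depending on $Q$ and $\cK$.
\end{proposition}

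\begin{proof}
By countability it suffices to treat one closed ball $\cK$. Since $N\ge m$, it suffices to prove (\ref{loj}) with $\tau_m$ in place of $\tau_N$. Write $Q=Q_0+P$ and let $a$ be the coefficient vector of $P$. We apply Lemma \ref{LBC} twice, with $d=2n$ and $d+1=m$. Two elementary facts are used.

First, if $H$ is a matrix with $m$ columns of bounded norm, the Cauchy--Binet and Cauchy--Schwarz inequalities give $\omega\ge c\,|\det\Gamma H|$. The columns of $H$ will be the coefficient vectors of test polynomials $P_0,\dots,P_{m-1}$.

Second, for any $u_1,u_2\in\R^n$ there is a linear form $\ell$ of norm at most one with $|\ell(u_i)|\ge|u_i|/2$ for $i=1,2$. Indeed, we may assume that the $u_i$ are unit vectors with $u_1^{\rm T}u_2\ge0$, and then take $\ell=(u_1+u_2)^{\rm T}/2$.

Put $K_1=m(m-1)$ and $K_2=m(m+1)$, so that $K=K_1K_2$.

{\em Tangent directions.} For $x\in\cK$ and $|u|=1$, the vector $D\tau_m(x)u$ has the form $\theta(z)+\Gamma(z)a$ with $z=(x,u)$. Fix $z$, choose $\ell$ for the pair $(u,F(x))$, and set $h=\ell(\cdot-x)$ and $P_k=h^{k+1}$ for $0\le k<m$. The coefficients of $P_k$ are bounded uniformly in $z$. By induction on $j\le k$,
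\[
L_F^jP_k=\frac{(k+1)!}{(k+1-j)!}\,(L_Fh)^j\,h^{k+1-j}+\mbox{a smooth multiple of }h^{k+2-j}.
\]
Thus $D(L_F^jP_k)(x)u$ vanishes for $j<k$ and equals $(k+1)!\,\ell(F(x))^k\ell(u)$ for $j=k$. The matrix $\Gamma H$ is triangular, and $\omega\ge c|F(x)|^{K_1/2}$. By Lemma \ref{LBC}, for almost every $a$ there is a $c_1>0$ with
\begin{equation}\label{tan}
|D\tau_m(x)u|\ge c_1|F(x)|^{K_1}|u|\qquad\forall\,x\in\cK,\ u\in\R^n .
\end{equation}

{\em Pairs of points.} Now consider $\tau_m(x)-\tau_m(x')$, with $z=(x,x')\in\cK\times\cK$. Choose $\ell$ for the pair $(x-x',F(x))$ and set
\[
P_k=\ell(\cdot-x)^k\,\ell(\cdot-x')^{k+1},\qquad 0\le k<m .
\]
These polynomials have bounded coefficients and degree at most $2m-1=4n+1$. We have $L_F^jP_k(x')=0$ for $j\le k$ and $L_F^jP_k(x)=0$ for $j<k$, while
\[
L_F^kP_k(x)=k!\,\ell(F(x))^k\,\ell(x-x')^{k+1}.
\]
Again $\Gamma H$ is triangular, and $\omega\ge c|F(x)|^{K_1/2}|x-x'|^{K_2/2}$. Hence, for almost every $a$,
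\begin{equation}\label{sec}
|\tau_m(x)-\tau_m(x')|\ge c\,|F(x)|^{K_1}|x-x'|^{K_2}\qquad\forall\,x,x'\in\cK .
\end{equation}

{\em Conclusion.} Fix an $a$ for which both bounds hold, and put $\delta=|x-x'|$. Taylor's formula and (\ref{tan}) give, for some $c_2>0$,
\[
|\tau_m(x)-\tau_m(x')|\ge c_1|F(x)|^{K_1}\delta-c_2\delta^2 .
\]
If $2c_2\delta\le c_1|F(x)|^{K_1}$, the right side is at least $\frac12c_1|F(x)|^{K_1}\delta$. This is at least $c|F(x)|^K\delta$, because $F$ is bounded on $\cK$. Otherwise $\delta^{K_2-1}\ge c|F(x)|^{K_1(K_2-1)}$, and (\ref{sec}) gives the same lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $Q$ as in Proposition \ref{Pae}. Let $\cU$ be a compact neighborhood of $\ca$, and of $\cR$ if that set is given. Proposition \ref{Ptest} provides a globally Lipschitz $\phi$ with $\mu=0$ on $\cU$. Proposition \ref{Ploop} then gives all the claims.
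\end{proof}

\begin{remark}
The exceptional set is avoided by typical families with any finite number of parameters. Given a smooth family $(F_\sigma,Q_\sigma)$, $\sigma\in\R^k$, append $\dot\sigma=0$ and apply Propositions \ref{Ptest} and \ref{Pae} in dimension $n+k$. For almost every polynomial $P(x,\sigma)$ of degree at most $4(n+k)+1$, {\em every} member $(F_\sigma,Q_\sigma+P(\cdot,\sigma))$ satisfies the conclusion of Theorem \ref{T1}, with $N$ computed from $n+k$.
\end{remark}

\subsection{Attractors made of equilibria}

By Lemma \ref{Lann}, the derivatives of $Q$ nearly satisfy a linear recurrence with bounded coefficients. Formula (\ref{phiR}) predicts the next term of such a recurrence without knowing the coefficients. The idea of eliminating unknown coefficients from an internal model by regression appears in \cite{IMP}. Formula (\ref{phiR}) does this without inverting a matrix, so it needs no excitation condition. This matters here, since all derivatives of $Q$ along the flow tend to zero.

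\medskip
\begin{proof}[Proof of Theorem \ref{T2}]
(a) Apply Lemma \ref{Lann} with $X=F$, $K=p$ and $\cJ=C^\infty(\R^n)$, which is generated by the constant $1$. This gives functions $c_0,\dots,c_{M-1}$ which do not depend on $Q$. Let $R^\star>0$ bound all $|c_j|$ on $\cU$, and let $R\ge R^\star$.

Fix $x\in\cU$. Put $\xi_i=L_F^iQ(x)$ for $0\le i\le2M$, put $a_j^*=c_j(x)$, and define
\[
r_i(a)=\xi_{M+i}+\sum_{j<M}a_j\xi_{i+j}\quad(0\le i\le M),\qquad
\varepsilon=|r_M(a^*)|+R\sum_{i<M}|r_i(a^*)| .
\]
The lemma, applied to $h=L_F^iQ$ for $i=0,\dots,M$, gives $\varepsilon\le c|F(x)|^p$ uniformly on $\cU$. The quantity minimized in (\ref{phiR}) equals
\[
\xi_{2M}-r_M(a)+R\sum_{i<M}|r_i(a)| .
\]
At $a=a^*$ it is at most $\xi_{2M}+\varepsilon$. For the lower bound, note that
\[
r_M(a)+\sum_{i<M}a_i^*\,r_i(a)=r_M(a^*)+\sum_{i<M}a_i\,r_i(a^*),
\]
because both sides equal $\sum_{i,j\le M}a_i^*a_j\xi_{i+j}$ with $a_M=a_M^*=1$. For $a\in[-R,R]^M$ this gives $r_M(a)\le R\sum_{i<M}|r_i(a)|+\varepsilon$. The minimum is therefore at least $\xi_{2M}-\varepsilon$. We conclude that
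\[
|L_F^{2M}Q(x)-\phi_R(\tau_{2M}(x))|\le c|F(x)|^p\qquad\forall\,x\in\cU .
\]
By (\ref{grad}), inequality (\ref{diss}) holds for a multiple of $V$, and Proposition \ref{Ploop} applies.

(b) Since $F(0)=0$, the operator $L_F$ acts on the $M$-dimensional space of Taylor polynomials of degree less than $p$ at the origin. This action is block triangular with respect to the degree, and its diagonal blocks are determined by $DF(0)$. Triangularizing $DF(0)$ over $\mathbb C$ shows that its characteristic polynomial is the one in the statement. By the Cayley--Hamilton theorem,
\[
\Big|L_F^MQ(x)+\sum_{j<M}a_jL_F^jQ(x)\Big|\le c|x|^p\qquad\forall\,x\in\cU .
\]
Again (\ref{diss}) holds for a multiple of $V$.
\end{proof}

\section{Examples}\label{SecEx}

\subsection{The regularity in Theorem \ref{T1} cannot be raised}

Let $x=(w_1,w_2,z)$, with $w\in[1,2]\times[-1,1]$ and $z\in\R$, and consider
\begin{equation}\label{ex}
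\dot w=0,\qquad \dot z=w_1z-z^3,\qquad \dot y=-\kappa y+Q(w,z)+v,\qquad y_m=y .
\end{equation}
The Assumption holds with $\ca=\{z^2\le w_1\}$, so Theorem \ref{T1} applies for almost every $Q$. At $z=0$ the differentials of $L_F^jQ$, $j\ge1$, are multiples of $dz$, and the observability codistribution has rank at most two. By (\ref{tan}), for almost every $Q$ it has rank three wherever $F\ne0$. The constant rank test of \cite{MPI} thus fails for almost every $Q$.

Say that a regulator $\dot\eta=\varphi(\eta,y)$, $v=\rho(\eta,y)$, of any finite order, {\em stabilizes a graph} if $\cM=\{(\tau(x),x,0):x\in\ca\}$ is locally asymptotically stable in closed loop for some continuous $\tau$. This is part of the conclusion of both Theorem \ref{T1} and \cite[Theorem 1]{MPI}.

\begin{proposition}
Let $\kappa>0$ be arbitrary in (\ref{ex}).
\begin{itemize}
\item[(a)] If $Q-w_2-z$ and its gradient have norm less than $1/2$ on $\ca$, then no $C^1$ regulator stabilizes a graph.
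\item[(b)] If $Q=Q(z)$ vanishes for $|z|\le1/2$ and $Q(3/4)\ne0$, then no locally Lipschitz regulator stabilizes a graph.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\cM$ is locally asymptotically stable. By stability, $\cM$ is forward invariant and contains every solution which tends to it as $t\to-\infty$.

(a) The equation $Q(w,0)=0$ defines a continuous curve $w_2=\sigma(w_1)$, and $\partial_zQ\ne0$ on it. Let $\bar w=(3/2,\sigma(3/2))$ and $\bar\eta=\tau(\bar w,0)$. Forward invariance gives $\varphi(\bar\eta,0)=0$ and $\rho(\bar\eta,0)=0$. Hence $(\eta,w,z,y)=(\bar\eta,w,0,0)$ is a closed-loop equilibrium for every $w=(\lambda,\sigma(\lambda))$. For $\lambda$ near $3/2$ it is attracted by $\cM$, so it belongs to $\cM$.

Let $J$ be the Jacobian of $(\varphi,\rho-\kappa y)$ with respect to $(\eta,y)$ at $(\bar\eta,0)$, and let $J_0=\partial_\eta\varphi(\bar\eta,0)$. Neither matrix depends on $\lambda$. Fix $\lambda$ near $3/2$ which is not the real part of an eigenvalue of $J$ or $J_0$. For small $z(0)=\epsilon>0$ we have
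\[
z(t)=\epsilon e^{\lambda t}\big(1+\epsilon^2(e^{2\lambda t}-1)/\lambda\big)^{-1/2}.
\]
So $e^{-\lambda t}|Q(w,z(t))|$ lies between two fixed positive multiples of $\epsilon$ for $t\le0$. In the variable $\zeta=e^{-\lambda t}(\eta-\bar\eta,y)$ the closed loop reads
\[
\dot\zeta=(J-\lambda I)\zeta+e^{-\lambda t}h(e^{\lambda t}\zeta)+e^{-\lambda t}\,\mathrm{col}(0,Q(w,z(t))),
\]
where $h$ is $C^1$, $h(0)=0$ and $Dh(0)=0$. Since $J-\lambda I$ is hyperbolic, $d/dt-(J-\lambda I)$ has a bounded right inverse on the bounded continuous functions on $(-\infty,0]$. On a small ball of that space the second term has a small Lipschitz constant, and the third term is $O(\epsilon)$. For small $\epsilon$, the contraction principle gives a bounded solution $\zeta$.

The corresponding closed-loop solution tends to a point of $\cM$ as $t\to-\infty$. It therefore lies in $\cM$, and $y\equiv0$. The bounded function $\zeta_0=e^{-\lambda t}(\eta-\bar\eta)$ then satisfies $\dot\zeta_0=(J_0-\lambda I)\zeta_0+o(1)$ as $t\to-\infty$. As $J_0-\lambda I$ is hyperbolic, $\zeta_0\to0$. But $\dot y=0$ now gives $Q(w,z(t))=-\rho(\eta(t),0)=o(e^{\lambda t})$, a contradiction.

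(b) Fix $w$ and put $\bar\eta=\tau(w,0)$. As before, $\varphi(\bar\eta,0)=0$ and $\rho(\bar\eta,0)=0$. If $z(0)=1/2$, then $(\bar\eta,w,z(t),0)$ is a solution for $t\le0$ which tends to $\cM$ in backward time. Its continuation stays in $\cM$, so $y\equiv0$, and $\eta\equiv\bar\eta$ by uniqueness. Thus $Q(z(t))\equiv0$. This is false, since $z(t)$ passes through $3/4$.
\end{proof}

\subsection{Linear stabilization without LER}

Let $F(x)=-x^3$ on $\R$ and $\ca=\{0\}$. Let $\sigma$ be smooth and $2$-periodic, zero on $[0,1]$ and positive on $(1,2)$. Define the smooth function
\[
Q(x)=e^{-1/|x|}\,\sigma(-\log|x|),\qquad Q(0)=0 .
\]
Theorem \ref{T2}(b) applies with $V=|x|$ and $p=3$. It gives a linear regulator of order three for every system (\ref{plant}) with this $F$.

Suppose that LER holds. The set $\cR$ is forward invariant and differs from $\{0\}$, which is not LES. So it contains a point $x(0)=\pm e^{-2k}$ for every large integer $k$. Since $x(t)^{-2}=e^{4k}+2t$, we have $Q(x(t))=0$ up to the time $t_k=(e^2-1)e^{4k}/2$. Invariance of the graph gives $\varphi(T(0))=0$, so the constant $\xi=T(0)$ solves (\ref{LER}) on $[0,t_k]$. Exponential stability then gives
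\[
|T(x(t_k))-T(0)|\le c\,e^{-\lambda t_k}
\]
for some $\lambda>0$. Both $T(x(t))$ and $T(0)$ solve $\dot\xi=\varphi(\xi)-\psi(\xi)\gamma(\xi)$, whose right side has a Lipschitz constant $\Lambda>0$ on $T(\cR)$. Fix $0<\theta<\min(1,\lambda/\Lambda)$. By Gronwall's inequality,
\[
|Q(x((1+\theta)t_k))|\le c\,e^{-(\lambda-\theta\Lambda)t_k}.
\]
The left side equals $c'\exp(-c''e^{2k})$, with $c',c''>0$ independent of $k$. As $t_k$ grows like $e^{4k}$, this is impossible for large $k$. Hence $(F,Q,\ca)$ is not LER, and \cite[Theorem 1]{MPI} does not apply.

\appendix

\section{Proof of Proposition \ref{Ploop}}\label{AppA}

Choose a quadratic norm $\|y\|$ which decays at a rate $\alpha>0$ along $\dot y=Ay$, and put $Y=1+\max_\cY\|y\|$. Enlarge $\cX$ to a compact neighborhood of $\ca$ in $\mathcal D(\ca)$. The orbits of $F$ from $\cX$ are uniformly bounded and tend to $\ca$ uniformly. Let $\cK\subset\cC$ be a compact set containing $\cU$ and all points of $\cC$ within distance one of these orbits.

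\medskip
{\em Robustness of the zero dynamics.} We use the following standard property.
\begin{itemize}
\item[($*$)] For every $\epsilon>0$ there are $\delta,T>0$ such that the following holds. Let $y(\cdot)$ be piecewise continuous, with $\|y\|\le Y$ and $\sup_t\int_t^{t+1}\|y\|\le\delta$. Then every solution of $\dot x=f(x,y)$ from $\cX$ stays in $\mathrm{int}\,\cK$ and satisfies $|x(t)|_\ca\le\epsilon$ for $t\ge T$. If $|x(0)|_\ca\le\delta$, this bound holds for all $t\ge0$.
\end{itemize}
To see this, choose $0<\epsilon'<\min(\epsilon,1)$ so that the points within $\epsilon'$ of $\ca$ lie in $\cX$ and their $F$-orbits stay within $\epsilon/2$ of $\ca$. Choose $T$ so that all $F$-orbits from $\cX$ are within $\epsilon'/2$ of $\ca$ at time $T$. For small $\delta\le\epsilon'$, Gronwall's inequality keeps the perturbed solution within $\epsilon'/2$ of the $F$-orbit on $[0,T]$. Repeating this on consecutive intervals of length $T$ proves ($*$). Extending $y$ by zero, we may also use ($*$) on finite intervals.

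\medskip
{\em Change of variables.} Let $b=CA^{-1}/(CA^{-1}B)$, so that $bB=1$ and $bAy=y_m/(CA^{-1}B)$. From (\ref{plant}) and (\ref{reg}),
\[
\frac d{dt}(\eta+Gby)=S\eta+E\phi(\eta)+G\,(q(x,y)-\eta_0).
\]
With $e=\eta+Gby-\tau_N(x)$ we obtain
\begin{align*}
\dot e&=Se-Ge_0+E[\phi(\tau_N+e)-\phi(\tau_N)]+E[\phi(\tau_N)-L_F^NQ]+\Delta_1,\\
\dot y&=\kappa Ay+B(-e_0+\Delta_2),
\end{align*}
where
\begin{align*}
\Delta_2&=q(x,y)-Q(x)+G_0by,\\
\Delta_1&=-SGby+E[\phi(\eta)-\phi(\eta+Gby)]+G\Delta_2-D\tau_N(x)[f(x,y)-F(x)].
\end{align*}
For $x\in\cK$ and $\|y\|\le Y$ we have $|\Delta_i|\le c\|y\|$, with $c$ independent of $\kappa$ and $e$.

We now use the scaling of \cite{GHO}, namely $\bar e_i=g^{-i}e_i$. It turns $Se-Ge_0$ into $gH\bar e$, where $H$ has characteristic polynomial $(s+1)^N$. If $\Lambda$ is a Lipschitz constant of $\phi$, the first bracket in $\dot e$ contributes at most $g^{1-N}\Lambda|e|\le\Lambda|\bar e|$ to $\dot{\bar e}$. Let $\|e\|$ be the norm of $\bar e$ given by a quadratic Lyapunov function of $H$. For every sufficiently large $g$, fixed from now on, there is a $c_1$ independent of $\kappa$ such that
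\begin{equation}\label{ineq}
\begin{array}{rcl}
D^+\|e\|&\le&-\|e\|+c_1\|y\|+c_1\mu(x),\\[1mm]
D^+\|y\|&\le&-(\alpha\kappa-c_1)\|y\|+c_1\|e\|
\end{array}
\end{equation}
whenever $x\in\cK$ and $\|y\|\le Y$. Here $D^+$ is the upper right time derivative.

\medskip
{\em Boundedness.} Fix $\epsilon_0>0$ such that $|x|_\ca\le\epsilon_0$ implies $x\in\cX\cap\mathrm{int}\,\cU$. Let $\delta_0,T_0$ correspond to $\epsilon_0$ in ($*$). Consider a solution from $\cN\times\cX\times\cY$ on the maximal interval on which $x\in\cK$ and $\|y\|\le Y$. The value $e(0)$ is bounded independently of $\kappa$, and $\mu$ is bounded on $\cK$. So the first inequality in (\ref{ineq}) bounds $\|e\|$ independently of $\kappa$. For large $\kappa$ the second gives
\[
\|y(t)\|\le(Y-1)\exp(-\alpha\kappa t/2)+c/\kappa .
\]
For large $\kappa$ this implies $\|y\|<Y$ and $\int_t^{t+1}\|y\|\le\delta_0$. By ($*$), $x$ stays in $\mathrm{int}\,\cK$. The interval is therefore $[0,\infty)$, the solution is bounded, and $|x(t)|_\ca\le\epsilon_0$ for $t\ge T_0$.

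\medskip
{\em Convergence and stability.} Since $V$ is Lipschitz, (\ref{diss}) gives $D^+V\le-\mu(x)+c_2\|y\|$ along the closed loop when $x\in\mathrm{int}\,\cU$ and $\|y\|\le Y$, with $c_2$ independent of $\kappa$. Put
\[
U=\|e\|+\kappa^{-1/2}\|y\|,\qquad W=U+c_1V(x).
\]
The terms in $\mu$ cancel, and in the same region
\begin{align}
D^+W&\le-(1-c_1\kappa^{-1/2})\|e\|-(\alpha\kappa^{1/2}-c_1\kappa^{-1/2}-c_1-c_1c_2)\|y\|\nonumber\\
&\le-\tfrac12U\label{W}
\end{align}
for all large $\kappa$. Fix $\kappa$ large enough for this and for the previous step. Since $W\ge0$, the function $U$ is integrable on $[T_0,\infty)$. It is Lipschitz in time because the solution is bounded. Hence $U\to0$, that is, $e\to0$ and $y\to0$. Applying ($*$) from later and later times gives $|x(t)|_\ca\to0$. Thus the solution tends to $\cM(\ca)$.

For stability, let $\epsilon\le\epsilon_0$ and take $\delta$ from ($*$). The function $W$ is continuous and vanishes on $\cM(\ca)$. Initial states close enough to that set therefore satisfy $|x(0)|_\ca\le\delta$ and $\sqrt\kappa\,W(0)<\min(\delta,\epsilon,Y)$. As long as $x\in\mathrm{int}\,\cU$, (\ref{W}) gives $U(t)\le W(0)$, so $\|y\|<\min(\delta,Y)$ and ($*$) keeps $|x|_\ca\le\epsilon$. These bounds thus persist for all $t\ge0$, and such solutions converge by the argument above. Hence $\cM(\ca)$ is LAS($\cN\times\cX\times\cY$).

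\medskip
{\em The exact case.} If $\mu=0$ on $\cU$, take $V=0$. Then (\ref{W}) reads $D^+U\le-U/2$, so $e$ and $y$ decay exponentially.

Let $\cR$ be as in the statement. Choose $T$ so that, near $\cR$, the time-$T$ map of $F$ at least halves the distance to $\cR$. For a solution starting near $\cM(\cR)$ put $d_k=|x(kT)|_\cR$. As long as $x$ stays near $\cR$, we have $U(t)\le\exp(-t/2)U(0)$, and Gronwall's inequality gives
\[
d_{k+1}\le\tfrac12d_k+c\,U(kT),\qquad |x(t)|_\cR\le c\,(d_k+U(kT))\quad\mbox{on }[kT,(k+1)T].
\]
By induction, if $d_0+U(0)$ is small then $x$ stays near $\cR$ for all time, and $|x(t)|_\cR+U(t)$ is bounded by an exponentially decaying multiple of $d_0+U(0)$. Since $\tau_N$ is smooth, $|x|_\cR+U$ is comparable to the distance from $\cM(\cR)$ near that set. So $\cM(\cR)$ is LES. It contains $\cM(\ca)$, and hence attracts $\cN\times\cX\times\cY$. \hfill$\triangleleft$

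\section{Auxiliary results}\label{AppB}

\begin{proof}[Proof of Lemma \ref{Lann}]
The operator $L_X$ maps every smooth function into $\cI$. By the Leibniz rule it preserves each ideal $\cJ_i=\cJ\cI^i$, $i\ge0$. This ideal has $k_i=k\binom{d+i-1}{i}$ generators, namely the products of a generator of $\cJ$ with a monomial of degree $i$ in the components of $X$. Collect them in a column $u$. Then $L_Xu=\Omega u$ for a smooth $k_i\times k_i$ matrix $\Omega$.

Every element of $\cJ_i$ has the form $au$ for a smooth row $a$. The entries of $L_Xa$ lie in $\cI$, so
\[
L_X(au)=a\Omega u+(L_Xa)u\equiv a\Omega u\pmod{\cJ_{i+1}} .
\]
Since $L_X$ preserves $\cJ_{i+1}$, induction gives $L_X^j(au)\equiv a\Omega^ju$ modulo $\cJ_{i+1}$ for all $j$. Write $\det(sI-\Omega(x))=\sum_j\pi_j(x)s^j$ and set $\cP_i=\sum_j\pi_jL_X^j$. The Cayley--Hamilton theorem, applied at each point, shows that $\cP_i\cJ_i\subset\cJ_{i+1}$.

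The composition $\cP_{K-1}\cdots\cP_0$ therefore maps $\cJ$ into $\cJ\cI^K$. By the Leibniz rule it is a monic polynomial in $L_X$ with smooth coefficients on the left. Its order is $\sum_{i<K}k_i=k\binom{d+K-1}{d}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LBC}]
It suffices to consider $a$ in a fixed ball. Write $\Theta(z,a)=\theta(z)+\Gamma(z)a$, which is Lipschitz in $z$ uniformly in $a$. If $\omega(z)>0$, the restriction of $\Gamma(z)$ to the orthogonal complement of its kernel has Jacobian $\omega(z)$. Hence
\begin{equation}\label{slab}
\mathrm{meas}\{a:\ |\Theta(z,a)|\le\epsilon\}\le c\,\epsilon^{d+1}/\omega(z).
\end{equation}
Let $Z_i=\{z\in Z:\omega(z)\ge2^{-i}\}$. Let $\mathcal B_i$ be the set of $a$ such that $|\Theta(z,a)|\le4^{-i}$ for some $z\in Z_i$. The set $Z_i$ contains a $4^{-i}$-net with at most $c\,4^{id}$ points. If $a\in\mathcal B_i$, then $|\Theta(z,a)|\le c\,4^{-i}$ at one of these points. By (\ref{slab}),
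\[
\mathrm{meas}\,\mathcal B_i\le c\,4^{id}\,4^{-i(d+1)}\,2^i=c\,2^{-i}.
\]
By the Borel--Cantelli lemma, for almost every $a$ there is an $i_0$ such that $a\notin\mathcal B_i$ for all $i\ge i_0$. Given $z$ with $\omega(z)>0$, take the least $i\ge i_0$ with $z\in Z_i$. Then $|\Theta(z,a)|>4^{-i}$. If $i>i_0$, we have $\omega(z)<2^{1-i}$, so $|\Theta(z,a)|>\omega(z)^2/4$. If $i=i_0$, the claim follows because $\omega$ is bounded.
\end{proof}

\end{document}
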